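\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert_2}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Gs}{G^{\!\top}}
\newcommand{\HH}{\mathbb{S}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sq}{\mathsf{p}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\theoremstyle{plain}
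\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp coercivity conditions for fully coupled\\ McKean--Vlasov FBSDEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which coercivity constants guarantee well-posedness of Lipschitz,
$G$-monotone McKean--Vlasov forward--backward SDEs with jumps and full-tuple law
dependence, for a full-rank matrix $G$. Well-posedness means unique solvability for all
square-integrable initial data and forcings, with Lipschitz dependence on them. Let
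$\alpha$ be the terminal constant and $\beta_X,\beta_Y,\beta_Z,\beta_U$ the interior
constants of the four unknowns. All systems with these constants are well posed if and
only if $\alpha>0$, or $\beta_X+\beta_Y$, $\beta_Z$ and $\beta_U$ are positive, with one
exception: $\beta_U$ may vanish when the forward or backward dimension is one and the
jump activity is finite. For the usual three constants the criterion is
$\alpha+\beta_1>0$, whatever the dimensions. In particular, additive jump coefficients
are admissible when the backward dimension is the smaller one, which answers a question
of Feng and Garry.

Outside the exceptional case, sufficiency follows from a theorem that also allows random
coefficients and common noise. It requires coercivity in one state variable, and it
replaces coercivity in $(Z,U)$ by a sharp bound on the product of two constants that
measure the non-dissipative parts of the terminal and martingale coefficients.
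\end{abstract}

\section{Introduction}

We find the exact coercivity requirements, on a fixed finite horizon $T$, in the
monotone theory of the system
\begin{equation}\label{eq:system}
\left\{\begin{aligned}
X_t&=\xi+\int_0^t b(s,\Theta_s,\mu_s)\,\diff s+\int_0^t\sigma(s,\Theta_s,\mu_s)\,\diff W_s
+\int_0^t\!\!\int_E h(s,\Theta_s^-,e,\mu_s)\,\Nt(\diff s,\diff e),\\
Y_t&=g(X_T,\rho)+\int_t^T f(s,\Theta_s,\mu_s)\,\diff s-\int_t^T Z_s\,\diff W_s
-\int_t^T\!\!\int_E U_s(e)\,\Nt(\diff s,\diff e).
\end{aligned}\right.
\end{equation}
Here $W$ is a Brownian motion and $\Nt$ is a compensated Poisson measure with
$\sigma$-finite intensity $\nu\ne0$. The unknown $\Theta=(X,Y,Z,U)$ takes values in
\[
\mathcal H:=\R^n\times\R^m\times\R^{m\times d}\times L^2(\nu;\R^m),
\]
and $\Theta^-_t=(X_{t-},Y_{t-},Z_t,U_t)$. The measures $\mu_t$ and $\rho$ are the laws of
$\Theta_t$ and $X_T$ or, in the presence of a common noise, their conditional laws.

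Fix a full-rank matrix $G\in\R^{m\times n}$. Let $\delta$ denote the difference between
two inputs, each taken with its own law, and define the \emph{dissipations}
\begin{equation}\label{eq:diss}
\begin{aligned}
D_g&:=\E\inner{\delta g}{G\delta X},\\
D_t&:=\E\big[\inner{\delta f}{G\delta X}-\inner{\delta b}{\Gs\delta Y}
-\inner{\delta\sigma}{\Gs\delta Z}-\inner{\delta h}{\Gs\delta U}_{L^2(\nu)}\big].
\end{aligned}
\end{equation}
With $\nm{\cdot}$ the $L^2(\Omega)$ norm, $G$-monotonicity with one nonnegative constant
for each channel reads
\begin{equation}\label{eq:five}
\begin{aligned}
D_g&\ge\alpha\nm{G\delta X}^2,\\
D_t&\ge\beta_X\nm{G\delta X}^2+\beta_Y\nm{\Gs\delta Y}^2
+\beta_Z\nm{\Gs\delta Z}^2+\beta_U\nm{\Gs\delta U}^2 .
\end{aligned}
\end{equation}
In control problems and games these constants express strict convexity, and several of
them usually vanish. For instance, an uncontrolled jump coefficient forces $\beta_U=0$.
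We ask which of the five must be positive.

The closest result is that of Feng and Garry~\cite[Theorems~3.1, 3.3 and~3.5]{FG}. They
prove well-posedness of \eqref{eq:system} for deterministic Lipschitz coefficients
without common noise, when $\beta_Y=\beta_Z=\beta_U=\beta_1$, $\beta_X=\beta_2$ and
\begin{equation}\label{eq:old}
\alpha+\beta_1>0,\qquad\beta_1+\beta_2>0,\qquad
\beta_1>0\ \text{ if }m<n,\qquad\alpha,\beta_2>0\ \text{ if }m>n .
\end{equation}
The third condition rules out jump coefficients $h=h(t,x,e)$ when $m<n$, and they leave
that case open~\cite[Remark~2.10]{FG}. They also ask about common noise and domination
conditions. We show that the last three conditions in \eqref{eq:old} can be deleted and
that the first cannot.

For Brownian systems, the method goes back to Hu and Peng~\cite{HP}. Their hypothesis was
weakened by Hamad\`ene~\cite{Ham} and by Peng and Wu~\cite{PW}, who introduced the matrix
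$G$ and conditions of the type \eqref{eq:old}. Yong~\cite{Yong} recast the method in
terms of quadratic forms called bridges. Conditions of the same type are used in the
mean-field theory~\cite{BYZ,RSZ} and in its jump version~\cite{LiMin}, and
\eqref{eq:old} is retained in the recent paper~\cite{FG2}.

Several results dispense with some of the coercivity in exchange for other hypotheses.
Chen, Djehiche and Hamad\`ene~\cite[Theorem~2.3]{CDH} need none in $Z$, but assume it in
$X$, in $Y$ and at the terminal time, with small law dependence.
Meynard~\cite[Lemma~A.1]{Mey} treats constant diffusion. The domination-monotonicity
conditions of Yu~\cite{Yu}, and their mean-field forms~\cite{TianYu,Wu}, allow a
degenerate dissipation if it controls suitable increments of the coefficients. Related
conditions appear in~\cite{BHTY} and, with common noise, in~\cite{ARY}. Necessary and
sufficient conditions are known for scalar linear equations with constant
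coefficients~\cite{MWZZ}. We know of no earlier determination of the admissible constants
in \eqref{eq:five}, even without jumps or law dependence.

For Lipschitz, $G$-monotone systems we prove the following.
\begin{enumerate}[label=(\roman*)]
\item Well-posedness, with random coefficients and common noise, under coercivity in one
state variable and a transversality bound $\kappa_g\kappa_\Sigma<1$
(Theorem~\ref{thm:main}). Existence can fail when the product equals one.
\item A necessary and sufficient condition on the constants in \eqref{eq:five} for all
systems in the setting of~\cite{FG} to be well posed, in every dimension
(Theorem~\ref{thm:class}). When $\min\{m,n\}=1$, the answer depends on whether $\nu(E)$
is finite.
\item The corresponding condition for uniqueness alone, which is
$\alpha+\beta_X+\beta_Y>0$ (Theorem~\ref{thm:class}).
\item As a by-product, well-posedness under domination conditions of Yu's type
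(Proposition~\ref{prop:dom}).
\end{enumerate}

Three observations drive the positive results. Monotonicity forces a closed subsystem of
dimension $\min\{m,n\}$, so unequal dimensions cause no difficulty. The forward equation
can be estimated backwards in time, so $\delta X_T$ controls the whole solution. Finally,
coercivity in $(Z,U)$ is needed only to prevent a difference from arising just before
time $T$.

Section~\ref{sec:model} gives the assumptions and Section~\ref{sec:main} the results.
Sufficiency is proved in Section~\ref{sec:proof}. Section~\ref{sec:examples} contains
applications and the counterexamples that prove necessity, and
Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:flow} deals with
the measurability of conditional laws.

\section{The Brownian--Poisson system}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N$ be an independent Poisson
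measure with intensity $\diff t\,\nu(\diff e)$, where $\nu\neq0$ is $\sigma$-finite on a
countably generated space $(E,\mathcal E)$. Together with an independent $\sigma$-field
$\F_0$, they generate the augmented filtration $(\F_t)$. We group the two noises by
putting
\[
\KK:=\R^d\times L^2(\nu;\R),\qquad V:=(Z,U)\in\R^m\otimes\KK,\qquad
\Sigma:=(\sigma,h)\in\R^n\otimes\KK,
\]
\[
\int_0^tV_s\,\diff M_s:=\int_0^tZ_s\,\diff W_s+\int_0^t\!\!\int_EU_s(e)\,\Nt(\diff s,\diff e).
\]
Matrices act on the first tensor factor. Every square-integrable martingale is its
initial value plus such an integral, with a unique predictable square-integrable
integrand~\cite[\S5.3]{App}.

The common-noise filtration $(\mathcal G_t)$ is the augmented filtration generated by
some of the coordinates of $W$ and by the restriction of $N$ to a measurable set of
marks. Both may be empty, in which case there is no common noise. The coefficients
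$b,\Sigma,f$ are functions of $(t,\omega,\theta,\mu)$, measurable for the product of the
predictable $\sigma$-field and the Borel $\sigma$-field of
$\mathcal H\times\mathcal P_2(\mathcal H)$. The function $g(\omega,x,\rho)$ is measurable
for the product of $\F_T$ and the Borel $\sigma$-field. For \emph{inputs}
$\Theta\in L^2(\F_t;\mathcal H)$ and $X\in L^2(\F_T;\R^n)$ write
\[
\psi_t[\Theta]:=\psi\big(t,\Theta,\Law(\Theta\,|\,\mathcal G_t)\big)\quad(\psi=b,\Sigma,f),
\qquad g[X]:=g\big(X,\Law(X\,|\,\mathcal G_T)\big).
\]
Thus $\delta\psi=\psi_t[\Theta]-\psi_t[\Theta']$ and $\delta g=g[X]-g[X']$ in
\eqref{eq:diss}. Unless stated otherwise, an inequality between such differences is
required for all pairs of inputs and all $t$ outside one Lebesgue-null set.

\begin{assumption}[Integrability and Lipschitz continuity]\label{ass:lip}
We have $\nm{g[0]}<\infty$ and $\int_0^T\nm{\psi_t[0]}^2\,\diff t<\infty$ for
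$\psi=b,\Sigma,f$. For some $L\ge0$,
\[
\nm{\delta b}^2+\nm{\delta\Sigma}^2+\nm{\delta f}^2\le L^2\nm{\delta\Theta}^2,
\qquad\nm{\delta g}^2\le L^2\nm{\delta X}^2 .
\]
\end{assumption}

\begin{assumption}[$G$-monotonicity]\label{ass:mono}
The matrix $G$ has rank $r:=\min\{m,n\}$, and $D_g\ge0$, $D_t\ge0$.
\end{assumption}

Put $(G_1,G_2):=(G,I_m)$ if $m\le n$, and $(G_1,G_2):=(I_n,\Gs)$ if $m>n$. Then
$G=G_2^\top G_1$, and each $G_i$ maps onto $\R^r$ and has a right inverse $G_i^+$. A bar
denotes the \emph{reduced} quantities
\[
(\bar X,\bar b,\bar\Sigma):=(G_1X,G_1b,G_1\Sigma),\qquad
(\bar Y,\bar V,\bar f,\bar g):=(G_2Y,G_2V,G_2f,G_2g).
\]
The norms $|\bar X|,|\bar Y|,|\bar V|$ are comparable to $|GX|,|\Gs Y|,|\Gs V|$, and
\begin{equation}\label{eq:dissbar}
D_g=\E\inner{\delta\bar g}{\delta\bar X},\qquad
D_t=\E\big[\inner{\delta\bar f}{\delta\bar X}-\inner{\delta\bar b}{\delta\bar Y}
-\inner{\delta\bar\Sigma}{\delta\bar V}\big].
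\end{equation}

\begin{assumption}[Transversality]\label{ass:trans}
There are $\kappa_g,\kappa_\Sigma,K\ge0$ with $\kappa_g\kappa_\Sigma<1$ such that
\begin{align}
\nm{\delta\bar g}^2&\le\kappa_g^2\nm{\delta\bar X}^2+KD_g,\label{eq:kg}\\
\nm{\delta\bar\Sigma}^2&\le\kappa_\Sigma^2\nm{\delta\bar V}^2+KD_t
\qquad\text{whenever }\delta X=0\text{ and }\delta Y=0 .\label{eq:ks}
\end{align}
\end{assumption}

\begin{assumption}[Coercivity in one state variable]\label{ass:coer}
After enlarging $K$ if necessary, one of the following holds.
\begin{enumerate}
\item[(X)] There are $Q\in\R^{r\times r}$ and $\tau_0\in(0,T]$ such that
$\nm{Q\delta\bar X}^2\le KD_g$ and
\[
\nm{\delta\bar X}^2\le\nm{Q\delta\bar X}^2+KD_t\qquad\text{for a.e.\ }t\in(T-\tau_0,T).
\]
\item[(Y)] There is $\kappa_Y\ge0$ with $\kappa_Y\kappa_\Sigma<1$ such that
$\nm{\delta\bar Y}^2\le\kappa_Y^2\nm{\delta\bar X}^2+KD_t$.
\end{enumerate}
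\end{assumption}

\begin{remark}[Relation to the five constants]\label{rem:five}
Under Assumptions~\ref{ass:lip} and~\ref{ass:mono}, Lemma~\ref{lem:reduce} below shows
that \eqref{eq:kg} and \eqref{eq:ks} hold with some finite $\kappa_g,\kappa_\Sigma$. So
Assumption~\ref{ass:trans} holds as soon as one of the two can be taken to be zero.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha>0$, one can take $\kappa_g=0$, and (X) holds with $Q=I$.
\item One can take $\kappa_\Sigma=0$ if $\beta_Z,\beta_U>0$, and also if $\Sigma$ depends
on the tuple only through $(X,Y)$ and its conditional law.
\item If $\beta_X>0$, then (X) holds with $Q=0$. If $\beta_Y>0$, then (Y) holds with
$\kappa_Y=0$.
\end{enumerate}
\end{remark}

The classification concerns the following smaller class. Its regularity requirements are
those of~\cite[Assumptions~2.2 and~2.3]{FG}.

\begin{definition}[The class $\mathcal C$]\label{def:class}
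Suppose that there is no common noise. The class
$\mathcal C=\mathcal C(\alpha,\beta_X,\beta_Y,\beta_Z,\beta_U)$ consists of the systems
with deterministic coefficients that satisfy \eqref{eq:five}, the integrability
conditions of Assumption~\ref{ass:lip} and, for some $L_0$, the almost sure bounds
\begin{equation}\label{eq:aslip}
|\delta b|+|\delta\Sigma|+|\delta f|\le L_0\big(|\delta\Theta|+W_2(\mu,\mu')\big),\qquad
|\delta g|\le L_0\big(|\delta X|+W_2(\rho,\rho')\big).
\end{equation}
Here $\mu,\mu',\rho,\rho'$ are the laws of the inputs and $W_2$ is the quadratic
Wasserstein distance.
\end{definition}

Since $W_2(\mu,\mu')\le\nm{\delta\Theta}$ and $W_2(\rho,\rho')\le\nm{\delta X}$, every
system in $\mathcal C$ satisfies Assumptions~\ref{ass:lip} and~\ref{ass:mono}.

\section{Main results}\label{sec:main}

\paragraph{Solutions and data.}
Let $\HH$ be the Banach space of tuples $\Theta=(X,Y,V)$, with $X,Y$ c\`adl\`ag adapted
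and $V$ predictable, for which
\[
\|\Theta\|_\HH^2:=\E\sup_{t\le T}|X_t|^2+\E\sup_{t\le T}|Y_t|^2+\int_0^T\nm{V_t}^2\,\diff t<\infty .
\]
Let $\QQ$ be the Hilbert space of \emph{data} $q=(\xi,q^b,q^\Sigma,q^f,q^g)$, where
$\xi\in L^2(\F_0)$, $q^g\in L^2(\F_T)$, and the other entries are predictable processes
in $L^2(\diff t\otimes\diff\Prob)$. A \emph{solution with datum $q$} is a tuple
$\Theta\in\HH$ satisfying
\begin{equation}\label{eq:forced}
\left\{\begin{aligned}
X_t&=\xi+\int_0^t\big(b_s[\Theta_s]+q^b_s\big)\diff s
+\int_0^t\big(\Sigma_s[\Theta_s]+q_s^\Sigma\big)\diff M_s,\\
Y_t&=g[X_T]+q^g+\int_t^T\big(f_s[\Theta_s]+q^f_s\big)\diff s-\int_t^TV_s\,\diff M_s .
\end{aligned}\right.
\end{equation}
The coefficient processes are taken in the predictable versions given by
Lemma~\ref{lem:flow}. System \eqref{eq:system} is the case $q=(\xi,0,0,0,0)$.

A system is \emph{stable} if there is $C_*$ such that any two solutions satisfy
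\begin{equation}\label{eq:stab}
\|\Theta-\Theta'\|_\HH\le C_*\|q-q'\|_\QQ .
\end{equation}
It is \emph{well posed} if it is stable and has a solution for every datum. This is the
property established in~\cite[Section~4]{FG}. It includes uniqueness. It also includes
stability in the coefficients, because a solution of a second system solves
\eqref{eq:forced} with the coefficient differences as forcing.

\begin{theorem}[Global well-posedness]\label{thm:main}
Under Assumptions~\ref{ass:lip}--\ref{ass:coer}, the system is well posed. The constant
$C_*$ depends only on $T$, $G$ and the constants in those assumptions (including $Q$),
and in particular not on $\nu(E)$. For $r\ge2$, existence can fail if
$\kappa_g\kappa_\Sigma<1$ is replaced by $\kappa_g\kappa_\Sigma=1$, even when (X) and (Y)
both hold.
\end{theorem}

\begin{theorem}[Classification of the coercivity constants]\label{thm:class}
Fix $T>0$, dimensions $n,m,d\ge1$, the measure $\nu\ne0$, a full-rank matrix $G$ and
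constants $\alpha,\beta_X,\beta_Y,\beta_Z,\beta_U\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every system in $\mathcal C$ is well posed if and only if at least one of the
following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\alpha>0$;
\item $\beta_X+\beta_Y>0$, $\beta_Z>0$ and $\beta_U>0$;
\item $\beta_X+\beta_Y>0$, $\beta_Z>0$, $\min\{m,n\}=1$ and $\nu(E)<\infty$.
\end{enumerate}
\item Every system in $\mathcal C$ has at most one solution for each datum if and only if
$\alpha+\beta_X+\beta_Y>0$.
\end{enumerate}
\end{theorem}

The positive assertions of both theorems are proved in Section~\ref{sub:proofs} and the
negative ones in Section~\ref{sub:counter}. By Remark~\ref{rem:five}, conditions (i) and
(ii) remain sufficient under Assumption~\ref{ass:lip}, with random coefficients and
common noise. Specialising Theorem~\ref{thm:class}(a) gives the optimal form of
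\eqref{eq:old}.

\begin{corollary}[Three constants]\label{cor:three}
Let $\beta_Y=\beta_Z=\beta_U=\beta_1$ and $\beta_X=\beta_2$. For all $m,n\ge1$, every
system in $\mathcal C$ is well posed if and only if $\alpha+\beta_1>0$.
\end{corollary}

An individual system may be well posed even though all five constants vanish. The next
result carries the domination idea of~\cite{Yu,TianYu} over to the present setting.

\begin{proposition}[Domination]\label{prop:dom}
Under Assumptions~\ref{ass:lip} and~\ref{ass:mono}, the system is well posed if, for some
$K$, one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\nm{\delta\bar b}^2+\nm{\delta\bar\Sigma}^2\le K\big(D_t+\nm{\delta\bar X}^2\big)$;
\item $\nm{\delta\bar g}^2\le KD_g$ and
$\nm{\delta\bar f}^2\le K\big(D_t+\nm{\delta\bar Y}^2+\nm{\delta\bar V}^2\big)$.
\end{enumerate}
\end{proposition}

\section{Proof of well-posedness}\label{sec:proof}

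Assumptions~\ref{ass:lip} and~\ref{ass:mono} hold throughout this section. We first pass
to the reduced variables and bound the difference of two solutions by its forward
component at time $T$. We then replace $T$ by slightly earlier times, where the interior
dissipation can be used. Last, we show that stability implies existence. The letter $C$
stands for constants that depend only on $T$, $G$ and the constants in the hypotheses in
use.

We use It\^o's product formula in the following form. If
$\diff A^i=a^i\,\diff t+S^i\,\diff M$, $i=1,2$, with square-integrable initial values and
integrands, then $t\mapsto\E\inner{A^1_t}{A^2_t}$ is absolutely continuous and
\begin{equation}\label{eq:ito}
\frac{\diff}{\diff t}\E\inner{A^1_t}{A^2_t}
=\E\big[\inner{a^1_t}{A^2_t}+\inner{A^1_t}{a^2_t}+\inner{S^1_t}{S^2_t}\big]
\quad\text{for a.e.\ }t .
\end{equation}

\subsection{Reduction to equal dimensions}

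\begin{lemma}[The reduced system is closed]\label{lem:reduce}
There is $\bar L$, depending on $L$ and $G$, such that
\begin{equation}\label{eq:redlip}
\nm{\delta\bar b}^2+\nm{\delta\bar\Sigma}^2+\nm{\delta\bar f}^2\le\bar L^2\nm{\delta\bar\Theta}^2,
\qquad\nm{\delta\bar g}\le\bar L\nm{\delta\bar X}.
\end{equation}
Moreover, any two solutions satisfy
\begin{equation}\label{eq:lift}
\|\delta\Theta\|_\HH^2\le C\big(\|\delta\bar\Theta\|_\HH^2+\|\delta q\|_\QQ^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi\Theta:=\bar\Theta$. This linear map has a bounded right inverse $\Pi^+$. Put
$F:=(\bar f_t,-\bar b_t,-\bar\Sigma_t)$, so that
$D_t=\E\inner{\delta F}{\Pi\delta\Theta}$ by \eqref{eq:dissbar}. We use Minty's
perturbation argument. If $\Pi\Theta=\Pi\Theta'$, then for every input $\Xi$ and $s>0$,
\[
0\le\E\inner{F[\Theta+s\Xi]-F[\Theta']}{s\,\Pi\Xi}.
\]
Divide by $s$ and let $s\downarrow0$. Since $\Pi$ is onto, $F[\Theta]=F[\Theta']$. Hence
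$F[\Theta]=F[\Pi^+\bar\Theta]$ for every input, and Assumption~\ref{ass:lip} gives the
first bound in \eqref{eq:redlip}. The same argument gives
$\bar g[X]=\bar g[G_1^+\bar X]$ and the second bound.

If $m\le n$, then $(Y,V)=(\bar Y,\bar V)$. The inequalities of Doob and Gr\"onwall,
applied to the forward equation, bound $\E\sup_t|\delta X_t|^2$ by the right-hand side of
\eqref{eq:lift}. If $m>n$, then $X=\bar X$, and \eqref{eq:ito} and Young's inequality
give
\[
\frac{\diff}{\diff t}\nm{\delta Y_t}^2\ge\tfrac12\nm{\delta V_t}^2
-C\big(\nm{\delta X_t}^2+\nm{\delta Y_t}^2+\nm{\delta q^f_t}^2\big).
\]
Since $\nm{\delta Y_T}\le L\nm{\delta X_T}+\nm{\delta q^g}$, Gr\"onwall's lemma bounds
$\sup_t\nm{\delta Y_t}^2+\int_0^T\nm{\delta V_t}^2\diff t$ by the right-hand side of
\eqref{eq:lift}. Doob's inequality then bounds $\E\sup_t|\delta Y_t|^2$.
\end{proof}

Now take two solutions $\Theta,\Theta'$ with data $q,q'$, and set
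\begin{gather*}
\sx(t):=\nm{\delta\bar X_t}^2,\qquad\sy(t):=\nm{\delta\bar Y_t}^2,\qquad
\sv(t):=\nm{\delta\bar V_t}^2,\\
\sq(t):=\nm{\delta q^b_t}^2+\nm{\delta q^\Sigma_t}^2+\nm{\delta q^f_t}^2,\\
\NN:=\|\delta\bar\Theta\|_\HH^2,\qquad P:=\|\delta q\|_\QQ^2,\qquad
\DD:=D_g+\int_0^TD_t\,\diff t .
\end{gather*}
The dissipations are evaluated along the two solutions. Multiply the forward equation by
$G_1$ and the backward equation by $G_2$, and reduce the data in the same way. In the
estimates for this pair of solutions, all differences are reduced ones and \emph{we omit
the bars}. By \eqref{eq:ito},
\begin{equation}\label{eq:xy}
\dot\sx=2\E\inner{\delta X}{\delta b+\delta q^b}+\nm{\delta\Sigma+\delta q^\Sigma}^2,
\qquad
\dot\sy=\sv-2\E\inner{\delta Y}{\delta f+\delta q^f}.
\end{equation}
In particular, \eqref{eq:redlip} gives
\begin{equation}\label{eq:xup}
\dot\sx\le C(\sx+\sy+\sv+\sq).
\end{equation}

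\subsection{Control by the terminal state}

\begin{lemma}[Backward estimate for both equations]\label{lem:back}
We have
\begin{equation}\label{eq:back}
\NN\le C\big(\sx(T)+P\big).
\end{equation}
The system is stable if, for some $C$, all pairs of solutions satisfy
\begin{equation}\label{eq:obs}
\NN\le C(\DD+P).
\end{equation}
In particular, it is stable if $D_g\ge\alpha\nm{G\delta X}^2$ in the original variables
with $\alpha>0$, and then $C_*$ depends only on $T,L,G,\alpha$.
\end{lemma}

\begin{proof}
The last term of $\dot\sx$ in \eqref{eq:xy} is nonnegative. Drop it, and apply
\eqref{eq:redlip} and Young's inequality to the two inner products. This gives
\[
\dot\sx+\dot\sy\ge\tfrac12\sv-C(\sx+\sy+\sq).
\]
Also $\sy(T)\le C(\sx(T)+P)$. Gr\"onwall's lemma, run backwards from $T$, yields
\[
\sup_{t\le T}(\sx+\sy)(t)+\int_0^T\sv\,\diff t\le C\big(\sx(T)+P\big).
\]
By \eqref{eq:redlip}, the squared $L^2(\diff t\otimes\diff\Prob)$ norms of the
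coefficient differences obey the same bound. Write both equations forwards from time $0$
and apply Doob's inequality to obtain \eqref{eq:back}.

Next, \eqref{eq:ito} applied to $\inner{\delta X}{\delta Y}$ gives the energy identity
of~\cite{HP,PW}:
\begin{multline*}
\DD=\E\inner{\delta\xi}{\delta Y_0}-\E\inner{\delta q^g}{\delta X_T}\\
+\int_0^T\E\big[\inner{\delta q^b}{\delta Y}+\inner{\delta q^\Sigma}{\delta V}
-\inner{\delta q^f}{\delta X}\big]\diff t .
\end{multline*}
Therefore
\begin{equation}\label{eq:energy}
0\le\DD\le C\sqrt{P\NN}.
\end{equation}
Together with \eqref{eq:obs} and Young's inequality this gives $\NN\le CP$, and stability
follows from \eqref{eq:lift}. Finally, $\alpha>0$ implies $\sx(T)\le C\DD$, so that
\eqref{eq:back} implies \eqref{eq:obs}.
\end{proof}

\subsection{The terminal layer}

The next lemma uses an indefinite quadratic form, in the spirit of Yong's
bridges~\cite{Yong}. The bound $\kappa_g\kappa_\Sigma<1$ is modelled on the classical
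short-time condition on the product of the Lipschitz constants of $g$ and of
$z\mapsto\sigma$; see~\cite[Chapter~1]{MY}. Here, increments that are paid for by
dissipation do not count towards the product.

\begin{lemma}[Elimination of the martingale integrand]\label{lem:elim}
Assume \eqref{eq:ks}. For every $\gamma>\kappa_\Sigma^2$ there is $C$, depending also on
$\gamma$, such that
\begin{equation}\label{eq:elim}
\dot\sx-\gamma\dot\sy\le C(D_t+\sx+\sy+\sq)\qquad\text{for a.e.\ }t .
\end{equation}
If (Y) also holds, then
\begin{equation}\label{eq:intx}
\int_0^T\sx\,\diff t\le C(\DD+P).
\end{equation}
\end{lemma}

\begin{proof}
Use the intermediate input $(X_t,Y_t,V'_t)$ to write $\delta\Sigma=S_1+S_2$, where $S_1$
comes from changing $V$ and $S_2$ from changing $(X,Y)$. Then
$\nm{S_2}^2\le\bar L^2(\sx+\sy)$. The pair of inputs defining $S_1$ has dissipation
$-\E\inner{S_1}{\delta V}$. For $0<\varepsilon<1$, \eqref{eq:dissbar} and
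\eqref{eq:redlip} give
\begin{align*}
-\E\inner{S_1}{\delta V}
&=D_t-\E\inner{\delta f}{\delta X}+\E\inner{\delta b}{\delta Y}+\E\inner{S_2}{\delta V}\\
&\le D_t+\varepsilon\sv+C_\varepsilon(\sx+\sy).
\end{align*}
Applying \eqref{eq:ks} to that pair, we find
\[
\nm{\delta\Sigma+\delta q^\Sigma}^2
\le(1+\varepsilon)(\kappa_\Sigma^2+K\varepsilon)\sv+C_\varepsilon(D_t+\sx+\sy+\sq).
\]
Each inner-product term in \eqref{eq:xy} has absolute value at most
$\varepsilon\sv+C_\varepsilon(\sx+\sy+\sq)$. Hence
\[
\dot\sx-\gamma\dot\sy\le
\big[(1+\varepsilon)(\kappa_\Sigma^2+K\varepsilon)+\varepsilon-\gamma(1-\varepsilon)\big]\sv
+C_\varepsilon(D_t+\sx+\sy+\sq).
\]
The bracket is negative for small $\varepsilon$, which proves \eqref{eq:elim}.

Under (Y), choose $\gamma>\kappa_\Sigma^2$ with $\gamma\kappa_Y^2<1$. Integrate
\eqref{eq:elim} over $[0,t]$. Use $\sx(0)-\gamma\sy(0)\le CP$, and use
$\sy\le\kappa_Y^2\sx+KD_t$ on both sides. For a.e.\ $t$ this gives
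\[
(1-\gamma\kappa_Y^2)\,\sx(t)\le\gamma KD_t+C(\DD+P)+C\int_0^t\sx\,\diff s .
\]
Gr\"onwall's lemma for $t\mapsto\int_0^t\sx\,\diff s$ yields \eqref{eq:intx}.
\end{proof}

\begin{lemma}[Terminal layer under transversality]\label{lem:layer}
Under Assumption~\ref{ass:trans} there are $\tau_1\in(0,T]$ and $C$, independent of the
solutions, such that
\begin{equation}\label{eq:layer}
\NN\le C\big(\sx(s)+\DD+P\big)\qquad\text{for all }s\in[T-\tau_1,T].
\end{equation}
\end{lemma}

\begin{proof}
Choose $\gamma>\kappa_\Sigma^2$ and $\varepsilon>0$ with
$c:=1-\gamma(1+\varepsilon)\kappa_g^2>0$. By \eqref{eq:kg},
\[
\sy(T)\le(1+\varepsilon)\kappa_g^2\,\sx(T)+C(\DD+P).
\]
Integrate \eqref{eq:elim} over $[s,T]$, using $\sy(s)\ge0$ and $\sx+\sy\le\NN$. We get
\[
c\,\sx(T)\le\sx(s)+C(\DD+P)+C(T-s)\NN .
\]
Insert this in \eqref{eq:back}. For small $T-s$, the last term is absorbed on the left.
\end{proof}

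In rank one and at finite activity, the same estimate holds for a different reason. Just
before $T$, the jump martingale is concentrated on a rare event. On that event the law
dependence of $g$ is negligible, and $g$ acts as a monotone function of one real
variable.

\begin{lemma}[Terminal layer in rank one]\label{lem:rankone}
Consider a system in $\mathcal C$ with $r=1$, $\beta_Z>0$ and $\nu(E)<\infty$. Then
\eqref{eq:layer} holds, with constants that may depend on $\nu(E)$.
\end{lemma}

\begin{proof}
\emph{Step 1 (a regular version of $g$).} By Lemma~\ref{lem:reduce}, the reduced terminal
value is $\hat g(\bar X_T,\Law(\bar X_T))$, where
\[
\hat g(x,\rho):=G_2\,g\big(G_1^+x,(G_1^+)_\#\rho\big),\qquad
(x,\rho)\in\R\times\mathcal P_2(\R).
\]
This function satisfies the terminal bound of \eqref{eq:aslip} with some constant $\ell$.
Consider the pairs $(x,\rho)$ in which $\rho$ has finite support and $x$ is an atom of
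$\rho$. They are dense in $\R\times\mathcal P_2(\R)$. Since $\F_T$ is atomless, we can
apply \eqref{eq:aslip} to independent inputs with any two such laws. So $\hat g$ is
$\ell$-Lipschitz on this dense set. Let $g_*$ be its Lipschitz extension. The functions
$g_*$ and $\hat g$ agree along simple inputs, hence almost surely along every input, by
continuity in $L^2$.

Let $x,x'$ be atoms of a finitely supported $\rho$. Take two inputs of law $\rho$ that
differ only by exchanging $x$ and $x'$ on two events of equal positive probability. Then
$D_g\ge0$ says that $(g_*(x,\rho)-g_*(x',\rho))(x-x')\ge0$. By density,
$g_*(\cdot,\rho)$ is nondecreasing for every $\rho$.

Along our two solutions, write $\delta g=d_1+d_2$, changing first the state and then the
law in $g_*$. Then $d_1^2\le\ell d_1\delta X_T$ and $|d_2|\le\ell\sqrt\NN$. Hence
\[
|\delta g|^2\le2\ell\,\delta g\,\delta X_T+2\ell|d_2||\delta X_T|+2d_2^2 .
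\]
For every event $A$ it follows that
\begin{equation}\label{eq:rare}
\nm{\one_A\delta g}^2\le2\ell\,\E[\one_A\,\delta g\,\delta X_T]+C\sqrt{\Prob(A)}\,\NN .
\end{equation}

\emph{Step 2 (isolating the jump martingale).} Let $\tau:=T-s\le1$, and let $A$ be the
event that $N$ has an atom in $(s,T]\times E$. It is independent of $\F_s$, and
$\Prob(A)\le\tau\nu(E)$. Put
\[
\Gamma:=\DD+P+\tau\NN,\qquad
\Lambda:=\int_s^T\!\!\int_E\delta U_t(e)\,\Nt(\diff t,\diff e).
\]
Since $\beta_Z>0$, we have $\int_0^T\nm{\delta Z_t}^2\diff t\le C\DD$. The backward
equation therefore gives
\[
\delta g=\delta Y_s+\Lambda+\Lambda',\qquad\nm{\Lambda'}^2\le C\Gamma,
\]
where $\Lambda':=\int_s^T\delta Z\,\diff W-\delta q^g-\int_s^T(\delta f+\delta q^f)\,\diff t$.
On $A^c$ only the compensator contributes to $\Lambda$, so Cauchy--Schwarz gives
$\nm{\one_{A^c}\Lambda}^2\le\tau\nu(E)\NN$. By independence,
$\nm{\one_A\delta Y_s}^2\le\tau\nu(E)\NN$. Consequently
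\begin{equation}\label{eq:split}
\nm{\one_{A^c}\delta g-\delta Y_s}^2+\nm{\one_A\delta g-\Lambda}^2\le C\Gamma .
\end{equation}

\emph{Step 3 (closing the estimate).} Conditioning the forward equation on $\F_s$ gives
\[
\big|\E[\delta Y_s\,\delta X_T]\big|
=\Big|\E\Big[\delta Y_s\Big(\delta X_s+\int_s^T(\delta b+\delta q^b)\,\diff t\Big)\Big]\Big|
\le C\sqrt{\NN(\sx(s)+\Gamma)} .
\]
With \eqref{eq:split}, this yields
\[
\E[\one_A\,\delta g\,\delta X_T]=D_g-\E[\one_{A^c}\,\delta g\,\delta X_T]
\le\DD+C\sqrt{\NN(\sx(s)+\Gamma)} .
\]
By \eqref{eq:rare} and \eqref{eq:split},
\[
\int_s^T\nm{\delta U_t}^2\,\diff t=\nm{\Lambda}^2
\le C\Big(\Gamma+\sqrt{\NN(\sx(s)+\Gamma)}+\sqrt\tau\,\NN\Big).
\]
Integrating \eqref{eq:xup} gives $\sx(T)\le\sx(s)+C(\Gamma+\nm{\Lambda}^2)$. Thus, with
$B:=\sx(s)+\DD+P$, estimate \eqref{eq:back} becomes
\[
\NN\le C\big(B+\sqrt{\NN B}+\sqrt\tau\,\NN\big).
\]
For small $\tau$, Young's inequality gives $\NN\le CB$.
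\end{proof}

\subsection{The continuation step}

We apply the continuation method of~\cite{HP,Yong,PW} twice. The path runs through
systems with a strongly monotone terminal function, to which Lemma~\ref{lem:back}
applies.

\begin{lemma}[Stability implies existence]\label{lem:cont}
A stable system satisfying Assumptions~\ref{ass:lip} and~\ref{ass:mono} is well posed.
\end{lemma}

\begin{proof}
\emph{Perturbations.} Take a stable system with constant $C_*$, and add terms to its
coefficients. Evaluated along $\Theta$, these terms define a map $\Psi:\HH\to\QQ$.
Suppose that $\Psi$ has Lipschitz constant at most $1/(2C_*)$. A solution of the new
system with datum $q$ is a solution of the old one with datum $q+\Psi(\Theta)$. So the
new system is stable, with constant $2C_*$. If the old system is well posed, with
solution map $S$, then $\Theta\mapsto S(q+\Psi(\Theta))$ is a contraction of $\HH$, and
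the new system is well posed.

It follows that well-posedness passes, in finitely many steps, along any line segment of
systems that satisfy Assumption~\ref{ass:lip} and share a stability constant.

\emph{First segment.} Let $C_*$ be the constant of the given system, and choose
$\varepsilon>0$ with $2C_*\varepsilon\|G\|\le1$. Consider the systems
\[
(\lambda b,\ \lambda\Sigma,\ \lambda f,\ \lambda g+\varepsilon Gx),\qquad0\le\lambda\le1 .
\]
They are $G$-monotone, have a common Lipschitz constant, and have terminal constant
$\alpha=\varepsilon$. By Lemma~\ref{lem:back} they share a stability constant. At
$\lambda=0$, the process $X$ is given explicitly by the datum, and $(Y,V)$ is obtained by
martingale representation. Hence $(b,\Sigma,f,g+\varepsilon Gx)$ is well posed.

\emph{Second segment.} By the choice of $\varepsilon$, the systems $(b,\Sigma,f,g+sGx)$,
$0\le s\le\varepsilon$, are stable with constant $2C_*$. Well-posedness passes from
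$s=\varepsilon$ to $s=0$.
\end{proof}

\subsection{Proofs of the positive assertions}\label{sub:proofs}

By Lemmas~\ref{lem:back} and~\ref{lem:cont}, well-posedness follows from \eqref{eq:obs}.

\begin{proof}[Proof of well-posedness in Theorem~\ref{thm:main}]
Under (Y), average \eqref{eq:layer} over $s\in[T-\tau_1,T]$ and use \eqref{eq:intx}. This
gives \eqref{eq:obs}.

Under (X), let $\tau\le\min\{\tau_0,\tau_1\}$ and $s\in(T-\tau,T)$. Since
\[
\delta X_s=\E\Big[\delta X_T-\int_s^T(\delta b+\delta q^b)\,\diff t\,\Big|\,\F_s\Big],
\]
we have $\nm{Q\delta X_s}^2\le2KD_g+C\tau(\NN+P)$. So, for a.e.\ such $s$,
\[
\sx(s)\le KD_s+2K\DD+C\tau(\NN+P).
\]
Insert this in \eqref{eq:layer}, and fix $\tau$ small enough to absorb the multiple of
$\NN$. Averaging over $s\in(T-\tau,T)$ gives \eqref{eq:obs}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:class}]
Cases (i) and (ii) follow from Theorem~\ref{thm:main} and Remark~\ref{rem:five}.

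Estimate \eqref{eq:intx} holds whenever $\beta_X+\beta_Y>0$. For $\beta_X>0$ it is
immediate. For $\beta_Y>0$, apply Lemma~\ref{lem:elim} with $\kappa_\Sigma=\bar L$ and
$\kappa_Y=0$. In case (iii), Lemma~\ref{lem:rankone} gives \eqref{eq:layer}, and
averaging in $s$ gives \eqref{eq:obs}.

For (b), take two solutions with the same datum. Then $P=0$, and $\DD=0$ by
\eqref{eq:energy}. If $\alpha>0$, then $\sx(T)=0$. If $\beta_X+\beta_Y>0$, the same
follows from \eqref{eq:intx} and the continuity of $\sx$. By \eqref{eq:back} and
\eqref{eq:lift}, the two solutions coincide.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
In case (a), \eqref{eq:xy} gives $\dot\sx\le C(\sx+D_t+\sq)$, so $\sx(T)\le C(\DD+P)$. In
case (b), we have $\sy(T)\le C(\DD+P)$ and $\dot\sy\ge\frac12\sv-C(\sy+D_t+\sq)$. Hence
$\sup_t\sy(t)+\int_0^T\sv\,\diff t\le C(\DD+P)$, and \eqref{eq:xup} again gives
$\sx(T)\le C(\DD+P)$. In both cases \eqref{eq:obs} follows from \eqref{eq:back}.
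\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section $J$ is the rotation of $\R^2$ through $\pi/2$, so that $J^2=-I$
and $\inner{Jx}{x}=0$.

\subsection{Well-posed systems without martingale coercivity}

\begin{example}[Additive jumps with $m<n$]\label{ex:additive}
Suppose that $\sigma=\sigma(t,x)$ and $h=h(t,x,e)$, and that Assumption~\ref{ass:lip} and
\eqref{eq:five} hold. By Remark~\ref{rem:five}, the system is well posed as soon as
$\alpha+\beta_X+\beta_Y>0$, for all $m,n$ and at any jump activity.

For an instance take $n=2$, $m=1$, $G=(1,0)$, $\sigma_c\in\R^d$ and
$k,h_c\in L^2(\nu;\R)$. Let
\[
b_1=-Y-\E[Y\,|\,\mathcal G_t],\qquad\sigma_1=\sigma_c,\qquad h_1=h_c+kX_1,\qquad
f=\int_EkU\,\diff\nu .
\]
Let $g$ be any nondecreasing Lipschitz function of $x_1$. The second components of
$b,\sigma,h$ are arbitrary, subject to Assumption~\ref{ass:lip}. The terms containing $k$
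cancel in $D_t$, so $D_t\ge\nm{\delta Y}^2$. Theorem~\ref{thm:main} applies with
$\kappa_\Sigma=\kappa_Y=0$.
\end{example}

\begin{example}[A system without domination]\label{ex:nodom}
Take $n=m=2$, $G=I$, $0\ne k\in L^2(\nu;\R)$, $h_c\in L^2(\nu;\R^2)$, a constant
$\sigma$, and
\[
b=-Y+\int_EkU\,\diff\nu,\qquad h=h_c-kY,\qquad f=J\,\E[X\,|\,\mathcal G_t],\qquad g=JX .
\]
Then $D_t=\nm{\delta Y}^2$ and $D_g=0$. Changing $U$ alone changes $b$ at no cost in
dissipation, and changing $X$ does the same to $g$. So both conditions of
Proposition~\ref{prop:dom} fail, and only $\beta_Y$ can be positive in \eqref{eq:five}.
Theorem~\ref{thm:main} applies with $\kappa_g=1$ and $\kappa_\Sigma=\kappa_Y=0$, on every
horizon.
\end{example}

\subsection{Counterexamples and the proof of necessity}\label{sub:counter}

If none of the conditions in Theorem~\ref{thm:class}(a) holds, then $\alpha=0$ and we are
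in one of two situations:
\begin{enumerate}
\item[(I)] $\beta_X=\beta_Y=0$;
\item[(II)] $\beta_Z=0$, or $\beta_U=0$ with $r\ge2$, or $\beta_U=0$ with $\nu(E)=\infty$.
\end{enumerate}
In situation (II), write $\KK=\KK_0\oplus\KK_1$. Here $\KK_0$ is the Brownian factor if
$\beta_Z=0$ and the jump factor otherwise. Decompose $V=V^{(0)}+V^{(1)}$ accordingly.

We construct models with $G=I$ in dimensions two and one. They have $D_g\ge0$ and, for an
arbitrary $\beta>0$,
\begin{equation}\label{eq:models}
\begin{aligned}
D_t&\ge\beta\nm{\delta V}^2&&\text{in situation (I)},\\
D_t&\ge\beta\big(\nm{\delta X}^2+\nm{\delta Y}^2+\nm{\delta V^{(1)}}^2\big)
&&\text{in situation (II)}.
\end{aligned}
\end{equation}
The first is a monotone variant of the classical oscillator counterexample; compare
\cite[Chapter~1]{MY}.

\begin{example}[Non-uniqueness in dimension two]\label{ex:I2}
Let $a:=\pi/(2T)$ and
\[
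b=-aJy,\qquad\Sigma=-\beta v,\qquad f=aJx,\qquad g=0 .
\]
The first bound in \eqref{eq:models} holds. For every $w\in\R^2$, the tuple
$X_t=-\sin(at)Jw$, $Y_t=\cos(at)w$, $V=0$ is a solution with zero datum.
\end{example}

\begin{example}[Non-existence in dimension two]\label{ex:II2}
Fix a unit vector $k\in\R^2\otimes\KK_0$ and let
\[
b=-\beta y,\qquad\Sigma=k-Jv^{(0)}-\beta v^{(1)},\qquad f=\beta x,\qquad g=Jx .
\]
The second bound in \eqref{eq:models} holds with equality. So do \eqref{eq:kg} and
\eqref{eq:ks}, as inequalities, with $\kappa_g=\kappa_\Sigma=1$ and $K\ge\beta$.
Conditions (X) and (Y) hold with $Q=0$ and $\kappa_Y=0$.

We claim that \eqref{eq:system} has no solution, whatever $\xi$ is. Given a solution, put
$\Delta:=X+JY$. Then $\Delta_T=0$ and $\diff\Delta=a_t\,\diff t+S_t\,\diff M$, with
square-integrable $a$ and with $S^{(0)}=k$. The variable
$\int_s^TS\,\diff M=-\Delta_s-\int_s^Ta\,\diff t$ is orthogonal to $\Delta_s$. Hence
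\[
T-s\le\Big\|\int_s^TS\,\diff M\Big\|_2^2\le\Big\|\int_s^Ta\,\diff t\Big\|_2^2
\le(T-s)\int_s^T\nm{a_t}^2\,\diff t .
\]
This is impossible for $s$ close to $T$.
\end{example}

There is no nonzero skew matrix in dimension one. Nonlinear dependence on the law can
play the same role.

\begin{lemma}[A scalar mean-field rotation]\label{lem:rot}
Fix a bijection $\iota:\{-1,1\}^2\to\{1,2,3,4\}$. There is a Lipschitz function
$R:\R\times\mathcal P_2(\R)\to\R$ for which $R[\xi]:=R(\xi,\Law(\xi))$ has the following
properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\big[(R[\xi]-R[\xi'])(\xi-\xi')\big]\ge0$ for all $\xi,\xi'\in L^2$.
\item If $\epsilon_1,\epsilon_2$ are random signs, $\xi=\iota(\epsilon_1,\epsilon_2)$ and
$\zeta\in L^2$, then
\[
\frac{R[\xi+s\zeta]-R[\xi]}{s}\ \longrightarrow\
\epsilon_1\E[\epsilon_2\zeta]-\epsilon_2\E[\epsilon_1\zeta]
\qquad\text{in $L^2$ as }s\to0 .
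\]
The two sides are equal whenever $s\ne0$ and $|s\zeta|\le\frac14$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varphi_1,\varphi_2\in C_c^\infty(\R)$ such that $\varphi_i'=\epsilon_i$ on
$[\iota(\epsilon)-\frac14,\iota(\epsilon)+\frac14]$ for each $\epsilon\in\{-1,1\}^2$. Put
$c:=\max_i\|\varphi_i\|_\infty$ and
\begin{gather*}
\chi(x):=c\int_0^x\big(|\varphi_1''(w)|+|\varphi_2''(w)|\big)\diff w,\\
R(x,\rho):=\chi(x)+\varphi_1'(x)\int\varphi_2\,\diff\rho-\varphi_2'(x)\int\varphi_1\,\diff\rho .
\end{gather*}
The function $\chi$ is Lipschitz, and the factors in each product are bounded and
Lipschitz. So $R$ is Lipschitz. By dominated convergence, the $L^2$ derivative of
$R[\cdot]$ at any $\xi$ in the direction $\zeta$ is
\begin{multline*}
\big(\chi'(\xi)+\varphi_1''(\xi)\E\varphi_2(\xi)-\varphi_2''(\xi)\E\varphi_1(\xi)\big)\zeta\\
+\varphi_1'(\xi)\E[\varphi_2'(\xi)\zeta]-\varphi_2'(\xi)\E[\varphi_1'(\xi)\zeta].
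\end{multline*}
The first bracket is nonnegative, and the second line is orthogonal to $\zeta$.
Integration along the segment from $\xi'$ to $\xi$ proves (a). On each of the four
intervals, $\chi$ is constant and $\varphi_i$ is affine with slope $\epsilon_i$. This
proves (b).
\end{proof}

In the next two examples $\eta:=\operatorname{sign}W^1_{T/2}$, with
$\operatorname{sign}0:=1$. We use the following fact. Suppose that $X$ and $Y$ are
processes of the kind appearing in \eqref{eq:ito}, and that $V$ is the martingale
integrand of $Y$. Then $(X,Y,V)$ solves \eqref{eq:forced} for exactly one datum, which is
read off from the equations.

\begin{example}[Non-uniqueness in dimension one]\label{ex:I1}
Let $a:=\pi/T$ and
\[
b_t[\Theta]=-a\one_{\{t>T/2\}}R[Y],\qquad\Sigma=-\beta V,\qquad
f_t[\Theta]=a\one_{\{t>T/2\}}R[X],\qquad g=0 .
\]
The first bound in \eqref{eq:models} follows from Lemma~\ref{lem:rot}(a). Let
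$X^*_t=Y^*_t:=\E[\iota(1,\eta)\,|\,\F_t]$, with martingale integrand $V^*$, and put
\[
\hat X_t:=\eta\sin\big(a(t-\tfrac T2)^+\big),\qquad
\hat Y_t:=\cos\big(a(t-\tfrac T2)^+\big),\qquad\hat V:=0 .
\]
For $|s\zeta|\le\frac14$, Lemma~\ref{lem:rot}(b) gives
$R[\iota(1,\eta)+s\zeta]-R[\iota(1,\eta)]=s(\E[\eta\zeta]-\eta\E\zeta)$. So, for
$|s|\le\frac14$, passing from $\Theta^*$ to $\Theta^*+s\hat\Theta$ changes $b$ by
$s\,\diff\hat X/\diff t$, changes $f$ by $-s\,\diff\hat Y/\diff t$, and leaves $\Sigma$
unchanged. Also $\hat X_0=0$ and $\hat Y_T=0$. All these tuples are therefore solutions
with the same datum.
\end{example}

\begin{example}[Instability in dimension one]\label{ex:II1}
Suppose that $\KK_0$ is the Brownian factor, or that it is the jump factor and
$\nu(E)=\infty$.

\emph{The system.} For $j\ge1$ let $t_j:=T(1-2^{-j})$ and $I_j:=(t_j,t_{j+1}]$. Choose
unit vectors $k_j\in\KK_0$ as follows. In the Brownian case, $k_j$ is the first basis
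vector. In the jump case, $k_j:=\nu(E_j)^{-1/2}\one_{E_j}$, where
$j\le|I_j|\,\nu(E_j)<\infty$. Such sets exist because $\nu$ is infinite and
$\sigma$-finite. Put
\[
\zeta_j:=|I_j|^{-1/2}\int_{I_j}k_j\,\diff M,\qquad\epsilon_j:=\operatorname{sign}\zeta_j .
\]
Each $\zeta_j$ is either standard normal or a standardised Poisson variable with
parameter at least $j$. By the central limit theorem and $\E\zeta_j^2=1$,
\begin{equation}\label{eq:clt}
\E\epsilon_j\to0,\qquad(\E|\zeta_j|)^2\to2/\pi .
\end{equation}
Take $b=-\beta Y$, $f=\beta X$, $g[X]=\frac\pi2R[X]$ and
\[
\Sigma_t[\Theta]=-\beta V^{(1)}-\sum_{j\ge1}\one_{I_j}(t)\,R\big[\inner{k_j}{V}\big]\,k_j .
\]
By Lemma~\ref{lem:rot}, this system satisfies \eqref{eq:aslip}, $D_g\ge0$ and the second
bound in \eqref{eq:models}.

\emph{A reference tuple and a direction.} Fix $j$. Define $\Theta^*$ by
\[
X_t^*:=\E[\iota(\epsilon_j,\eta\epsilon_j)\,|\,\F_t],\qquad
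V^*_t:=\one_{I_j}(t)\,\iota(1,\eta)\,k_j,\qquad Y^*_t:=\int_0^tV^*\,\diff M .
\]
Let $\hat Y_t:=\E[\epsilon_j\,|\,\F_t]-\E\epsilon_j=\int_0^t\hat V\,\diff M$. The sign
$\epsilon_j$ is a function of the increments over $I_j$ of the noise indexed by $\KK_0$.
Martingale representation for those increments shows that $\hat V$ vanishes outside $I_j$,
takes values in $\KK_0$ and is independent of $\eta$. For an interval $I\subset I_j$,
\[
\int_I\E\inner{k_j}{\hat V_t}\,\diff t=\E\Big[\epsilon_j\int_Ik_j\,\diff M\Big].
\]
The right-hand side depends only on $|I|$, because the increments are stationary and
independent. Hence
\[
\E\inner{k_j}{\hat V_t}=c_j:=|I_j|^{-1/2}\,\E|\zeta_j|\qquad\text{for a.e.\ }t\in I_j .
\]
Finally let $\hat X_t:=\int_0^t\one_{I_j}\eta c_jk_j\,\diff M$, so that
$\hat X_T=\eta\zeta_j\E|\zeta_j|$.

\emph{The data.} Let $q(s)$ be the datum of $\Theta^*+s\hat\Theta$. By
Lemma~\ref{lem:rot}(b) and dominated convergence in $t$, the quotient $(q(s)-q(0))/s$
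converges in $\QQ$ as $s\to0$. Call the limit $\hat q$. Its initial entry is zero. On
$I_j$, the derivative of $\Sigma$ in the direction $\hat\Theta$ is
\[
-\big(\E[\eta\inner{k_j}{\hat V_t}]-\eta\,\E\inner{k_j}{\hat V_t}\big)k_j=\eta c_jk_j ,
\]
and elsewhere it is zero. This is the integrand of $\hat X$, so $\hat q^\Sigma=0$. Next,
$\hat q^b=\beta\hat Y$ and $\hat q^f=-\beta\hat X$. Both vanish before $t_j$, and
$\nm{\hat X_t},\nm{\hat Y_t}\le1$. Lastly,
$\E[\eta\epsilon_j\hat X_T]=(\E|\zeta_j|)^2$ and $\E[\epsilon_j\hat X_T]=0$, so
\[
\hat q^g=\Big(1-\frac\pi2(\E|\zeta_j|)^2\Big)\epsilon_j-\E\epsilon_j .
\]
By \eqref{eq:clt}, $\|\hat q\|_\QQ\to0$ as $j\to\infty$. If the system were stable,
\eqref{eq:stab} would give $\|\hat\Theta\|_\HH\le C_*\|\hat q\|_\QQ$ for every $j$. But
$\nm{\hat Y_T}^2=1-(\E\epsilon_j)^2\to1$. So the system is not stable.
\end{example}

\begin{proof}[Proof of the negative assertions in Theorems~\ref{thm:main} and~\ref{thm:class}]
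If $r\ge2$, use Example~\ref{ex:I2} in situation (I) and Example~\ref{ex:II2} in
situation (II). If $r=1$, use Examples~\ref{ex:I1} and~\ref{ex:II1} respectively. It
remains to transfer the chosen model to the given $n,m,G$.

Raise its dimension to $r$ by adding uncoupled coordinates with $b=-\beta y$,
$\Sigma=-\beta v$, $f=\beta x$ and $g=0$. This preserves \eqref{eq:models}. Call the
resulting coefficients $(b^\circ,\Sigma^\circ,f^\circ,g^\circ)$, and define
\begin{gather*}
b_t[\Theta]:=G_1^+b_t^\circ[\bar\Theta],\qquad
\Sigma_t[\Theta]:=G_1^+\Sigma_t^\circ[\bar\Theta],\\
f_t[\Theta]:=G_2^+f_t^\circ[\bar\Theta],\qquad g[X]:=G_2^+g^\circ[\bar X].
\end{gather*}
By \eqref{eq:dissbar} and \eqref{eq:models}, this system belongs to $\mathcal C$ when
$\beta$ is large enough.

Taking reduced variables and discarding the added coordinates maps its solutions to
solutions of the model. Conversely, padding with zeros and applying $G_1^+,G_2^+$ maps
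solutions and data of the model to solutions and data of this system. Both maps are
bounded and linear, and the first is a left inverse of the second. Thus non-existence,
non-uniqueness and instability all carry over. This proves necessity in
Theorem~\ref{thm:class}(a). Situation (I) gives non-uniqueness, which proves necessity in
(b). The transfer of Example~\ref{ex:II2} still satisfies (X), (Y), \eqref{eq:kg} and
\eqref{eq:ks} with $\kappa_g=\kappa_\Sigma=1$, which proves the last assertion of
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:class} identifies all constants in \eqref{eq:five} that guarantee
well-posedness throughout the Lipschitz class of~\cite{FG}. Terminal coercivity is
sufficient by itself, and the dimensions matter only through whether $\min\{m,n\}=1$.
Theorem~\ref{thm:main} goes beyond such constants by replacing coercivity in $(Z,U)$ with
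transversality, and it covers common noise and random coefficients.

Our necessity statements concern classes of systems; they do not characterise individual
well-posed systems. Also, Example~\ref{ex:II1} disproves only the Lipschitz estimate
\eqref{eq:stab}. We have not determined whether existence itself can fail in
$\mathcal C$ when $\min\{m,n\}=1$ and $\beta_X+\beta_Y>0$.

\appendix
\section{Predictable versions of the conditional law flow}\label{app:flow}

\begin{lemma}[Conditional law flow]\label{lem:flow}
For $\Theta\in\HH$ there is a $(\mathcal G_t)$-predictable process $\mu$, with values in
$\mathcal P_2(\mathcal H)$, such that $\mu_t=\Law(\Theta_t\,|\,\mathcal G_t)$ almost
surely for a.e.\ $t$. Consequently, for $\psi=b,\Sigma,f$, the process
$\psi(t,\Theta^-_t,\mu_t)$ is predictable and equals $\psi_t[\Theta_t]$ almost surely for
a.e.\ $t$.
\end{lemma}

\begin{proof}
Give $[0,T]\times\Omega$ the probability measure $T^{-1}\diff t\otimes\diff\Prob$. Since
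$\mathcal H$ is Polish, $\Theta^-$ has a regular conditional distribution $\mu$ given the
$(\mathcal G_t)$-predictable $\sigma$-field. Its second moment is integrable. On the
predictable null set where that moment is infinite, replace $\mu$ by the Dirac mass at
the origin.

For bounded Borel $\phi$, the $(\mathcal G_t)$-predictable projection of $\phi(\Theta^-)$
and the process $\int\phi\,\diff\mu$ are versions of the same conditional expectation.
Therefore $\int\phi\,\diff\mu_t=\E[\phi(\Theta_t^-)\,|\,\mathcal G_{t-}]$ almost surely
for a.e.\ $t$. Let $\phi$ run through a countable measure-determining family. The claim
follows because $\mathcal G_{t-}=\mathcal G_t$ for $t>0$, and because $\Theta^-=\Theta$
outside a $\diff t\otimes\diff\Prob$-null set.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARY} S.~Ahuja, W.~Ren and T.-W.~Yang, Forward-backward stochastic differential
equations with monotone functionals and mean field games with common noise,
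arXiv:1611.04680.

\bibitem{App} D.~Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed.,
Cambridge University Press, 2009.

\bibitem{BHTY} A.~Bensoussan, Z.~Huang, S.~Tang and S.~C.~P.~Yam, On mean field
monotonicity conditions from control theoretical perspective, arXiv:2412.05189.

\bibitem{BYZ} A.~Bensoussan, S.~C.~P.~Yam and Z.~Zhang, Well-posedness of mean-field type
forward--backward stochastic differential equations, \emph{Stochastic Process. Appl.} 125
(2015).

\bibitem{CDH} Y.~Chen, B.~Djehiche and S.~Hamad\`ene, Mean-field backward-forward
stochastic differential equations and nonzero sum stochastic differential games,
arXiv:1904.06193.

\bibitem{FG} C.~Feng and C.~Garry, Well-posedness of fully coupled McKean--Vlasov FBSDEs
with jumps under full-tuple law dependence, arXiv:2608.23203.

\bibitem{FG2} C.~Feng and C.~Garry, A posteriori error estimates for fully coupled
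McKean--Vlasov FBSDEs with jumps, arXiv:2611.17087.

\bibitem{Ham} S.~Hamad\`ene, Backward--forward SDE's and stochastic differential games,
\emph{Stochastic Process. Appl.} 77 (1998).

\bibitem{HP} Y.~Hu and S.~Peng, Solution of forward-backward stochastic differential
equations, \emph{Probab. Theory Related Fields} 103 (1995).

\bibitem{LiMin} W.~Li and H.~Min, Fully coupled mean-field FBSDEs with jumps and related
optimal control problems, \emph{Optimal Control Appl. Methods} 42 (2021).

\bibitem{MWZZ} J.~Ma, Z.~Wu, D.~Zhang and J.~Zhang, On well-posedness of
forward--backward SDEs---a unified approach, \emph{Ann. Appl. Probab.} 25 (2015).

\bibitem{MY} J.~Ma and J.~Yong, \emph{Forward-Backward Stochastic Differential Equations
and Their Applications}, Lecture Notes in Math. 1702, Springer, 1999.

\bibitem{Mey} C.~Meynard, Extragradient methods for mean field games of controls and mean
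field type FBSDEs, arXiv:2602.14621.

\bibitem{PW} S.~Peng and Z.~Wu, Fully coupled forward-backward stochastic differential
equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999).

\bibitem{RSZ} C.~Reisinger, W.~Stockinger and Y.~Zhang, A posteriori error estimates for
fully coupled McKean--Vlasov forward-backward SDEs, arXiv:2007.07731.

\bibitem{TianYu} R.~Tian and Z.~Yu, Mean-field type FBSDEs under domination-monotonicity
conditions and application to LQ problems, \emph{SIAM J. Control Optim.} 61 (2023).

\bibitem{Wu} H.~Wu, Extended MF-FBSDEs with nonlinear domination-monotonicity conditions
and stochastic optimal controls of linear system with quadruple controls,
arXiv:2605.09374.

\bibitem{Yong} J.~Yong, Finding adapted solutions of forward--backward stochastic
differential equations: method of continuation, \emph{Probab. Theory Related Fields} 107
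(1997).

\bibitem{Yu} Z.~Yu, On forward--backward stochastic differential equations in a
domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022).

\end{thebibliography}
\end{document}
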